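# On Two-Sided Data Processing Inequalities for Nonsymmetric Measures of Dependence

Claude

*Autonomous unpublished manuscript*

Li (2015) showed that convex functionals of the partial derivative of a copula satisfy a nonsymmetric version of Rényi's axioms and the Data Processing Inequality (DPI) in the predictor. We construct explicit measures that satisfy the same axioms and DPI, and also the DPI in the response for every stochastically monotone channel, with exact equality conditions on both sides. We then determine all families of channels for which a continuous measure of this kind exists: they are those that generate a relatively compact monoid under the $*$ product. An example shows that new measures are needed. In it, independent noise added to the response strictly increases all of Li's measures, including Chatterjee's coefficient.

## 1. Introduction

A nonsymmetric measure of dependence says how close a response $Y$ is to being a function of a predictor $X$. Measures that are zero exactly at independence and one exactly at complete dependence were given by Trutschnig (2011) and Dette, Siburg and Stoimenov (2013), and have been widely used since Chatterjee (2021). In practice both variables are recorded with error, and such error should not make the relationship look stronger.

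Li (2015) proved that it does not when the error is in the predictor. For the response the unrestricted statement cannot hold, since processing may discard exactly the part of $Y$ that $X$ fails to explain. One would still expect it for ordinary measurement error, such as $Y+\varepsilon$ with $\varepsilon$ independent of $(X,Y)$. We will see that the standard measures fail even here, and that this can be repaired without giving up any of Li's axioms.

Section 2 recalls the axioms and earlier work, and states the stronger conditions. Section 3 collects facts about copulas. Section 4 constructs the new measures and ends with the first main result, Proposition 4.6. Section 5 proves the second, Proposition 5.1, which identifies all families of channels that can be allowed on the response. Section 6 gives the example and Section 7 concludes. The appendix finds the best constant in the two-sided inequality for Li's distance-like measures.

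## 2. Axioms of dependence measure

Let $X,Y$ be continuous random variables with copula $C$, and let $R(X,Y)=R(C)$ measure the dependence of $Y$ on $X$. Adapting Rényi (1959), Li (2015) required the following.

a″) $R$ is defined for every such pair;

b″) symmetry is not required;

c″) $0\le R\le 1$;

d″) $R=0$ exactly when $X,Y$ are independent;

e″) $R=1$ exactly when $Y$ is almost surely a Borel function of $X$;

f″) $R$ is unchanged by Borel bijections of $X$.

Li's condition f‴) adds to f″) the invariance under strictly monotonic transformations of $Y$. Rényi's condition g), which Li omits, asks that $R=|\rho|$ for a normal pair with correlation $\rho$. Li's measures are increasing functions of

$$\tau(C)=\int_0^1\int_0^1\varphi\big(v,\partial_1C(u,v)\big)\,du\,dv,\qquad \varphi(v,\cdot)\text{ convex}.\tag{1}$$

The choice $\varphi(v,x)=6(x-v)^2$ gives Chatterjee's coefficient $\xi$.

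Suppose $X',X,Y,Z$ form a Markov chain whose consecutive pairs have copulas $A,C,S$. Then $(X',Z)$ has copula $A*C*S$ (Darsow, Nguyen and Olsen, 1992), and we call $A$ and $S$ channels. Li's DPI is $\tau(A*C)\le\tau(C)$.

A copula $S$ is stochastically increasing if $S(\cdot,w)$ is concave for all $w$, stochastically decreasing if it is convex for all $w$, and stochastically monotone in either case. The copula of $(Y,Z)$ is stochastically increasing whenever $Z=m(Y,\varepsilon)$ is a continuous random variable, $m$ is nondecreasing in its first argument and $\varepsilon$ is independent noise. This includes all additive noise.

We write $\Pi$ for the independence copula, $M$ and $W$ for the upper and lower Fréchet–Hoeffding bounds, and $C^T$ for the transpose. Trutschnig's metric on the set $\mathbb C$ of copulas is

$$D_1(A,B)=\int_0^1\int_0^1|\partial_1A-\partial_1B|\,du\,dv.\tag{2}$$

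We add three conditions, on continuity, the predictor and the response.

h) $R$ is continuous in $D_1$.

p) $R(A*C)\le R(C)$ for all $A,C$, with equality if and only if $A^T*A*C=C$.

r) $R(C*S)\le R(C)$ for all $C$ and all stochastically monotone $S$. For stochastically increasing $S$, equality holds if and only if $C*S=C$.

The equality condition in p) says that $X$ and $Y$ are conditionally independent given $X'$. Some restriction on $S$ in r) is unavoidable. If $S$ is left invertible but not right invertible, as in the example of Li (2015, Section 5), then e″) gives $R(S^T)<1=R(M)=R(S^T*S)$.

The predictor side is now well understood. Condition p) holds for $\xi$ (Azadkia and Chatterjee, 2021). The inequality in p) holds for rearranged measures (Strothmann, Dette and Siburg, 2024), sensitivity measures (Ansari, Langthaler, Fuchs and Trutschnig, 2023) and convex functionals of the conditional law (Borgonovo et al., 2025).

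The closest work is Ansari and Fuchs (2025). They show that many of these measures increase with the conditional convex order, in which $C\preccurlyeq D$ means that $\partial_1C(U,v)$ is below $\partial_1D(U,v)$ in convex order for each $v$, with $U$ uniform. They deduce that such measures decrease with $\sigma$ in the model $Y=f(X)+\sigma\varepsilon$. There the noise is added to an exact function of $X$, while r) concerns an arbitrary pair. We show in Section 6 that no measure increasing in $\preccurlyeq$ satisfies both p) and r).

Without the equality conditions, the two inequalities are not hard to meet. The mean Kolmogorov distance $\int_0^1\sup_v|\partial_1C(u,v)-v|\,du$ of sensitivity analysis (see Baucells and Borgonovo, 2013) satisfies both, because monotone channels contract the Kolmogorov distance. But it can stay constant when information is lost, and it violates both equality conditions.

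## 3. Basic properties of copulas and channels

Let $I=[0,1]$. For $(U,V)$ with distribution $C$, define $T_Cf(u)=E[f(V)\mid U=u]$ on the real space $L^2(I)$. We take $\partial_1C(u,v)=P(V\le v\mid U=u)$ from a regular conditional distribution, so that $T_C1_{[0,v]}=\partial_1C(\cdot,v)$. The following facts are known; see Darsow, Nguyen and Olsen (1992), Olsen, Darsow and Nguyen (1996) and Trutschnig (2011).

PROPOSITION 3.1 (i) $T_C$ is a contraction in every $L^p$ norm and preserves constants and integrals. Also $T_{A*B}=T_AT_B$ and $T_{C^T}=T_C^*$.

(ii) $C^T*C=M$ if and only if $V$ is almost surely a function of $U$.

(iii) $\mathbb C$ is compact under uniform convergence, which is equivalent to weak operator convergence of $T_C$.

(iv) Convergence $C_n\to C$ in $D_1$ is equivalent to strong operator convergence, and to $\sup_v\|\partial_1C_n(\cdot,v)-\partial_1C(\cdot,v)\|_1\to0$. In particular, $*$ is jointly continuous in $D_1$.

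The next statement is a form of the classical representation of a monotone channel by a random monotone map (see Kamae, Krengel and O'Brien, 1977).

PROPOSITION 3.2 If $S$ is stochastically increasing, there are measurable functions $\theta_w:(0,1)\to I$, nondecreasing in $w\in I$, with $\theta_0=0$ and $\theta_1=1$, such that for every $C$ and $w$

$$\int_0^1\theta_w(e)\,de=w,\qquad \partial_1(C*S)(\cdot,w)=\int_0^1\partial_1C(\cdot,\theta_w(e))\,de\quad\text{a.e.}\tag{3}$$

PROOF: Let $s_w(t)$ be the right derivative of $S(\cdot,w)$ at $t$. It lies in $I$, is nonincreasing in $t$ and nondecreasing in $w$, and has integral $w$. Let $\theta_w(e)$ be the length of the initial interval $\{t:s_w(t)>e\}$. Then $T_S1_{[0,w]}=s_w=\int_0^1 1_{[0,\theta_w(e)]}\,de$ almost everywhere. Integrating this gives the first identity, and applying $T_C$ gives the second. □

We will use a family of test copulas. Let $\sigma=1$ on $[0,\frac12]$ and $\sigma=-1$ on $(\frac12,1]$. For a 1-Lipschitz function $G$ with $G(0)=G(1)=0$, let $C_G$ be the copula with density $1+\sigma(u)G'(v)$, so that

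$$\partial_1C_G(u,v)=v+\sigma(u)G(v).\tag{4}$$

Since $T_{C_G}f=\int f+\langle G',f\rangle\sigma$, every copula $S$ satisfies

$$C_G*S=C_{\Lambda_SG},\qquad \Lambda_SG(w)=\int_0^wT_S^*G'\,dt,\tag{5}$$

and $\Lambda_SG$ is again 1-Lipschitz and zero at both ends.

Finally, $MI$ denotes Shannon's mutual information with natural logarithms. We use its chain rule and Pinsker's inequality (Cover and Thomas, 1991). For an indicator $N$, the latter gives

$$MI(U;N\mid Z)\ge 2E\big(E[N\mid U,Z]-E[N\mid Z]\big)^2.\tag{6}$$

## 4. A new class of nonsymmetric nonparametric measures

Let $\mathcal P_k$ be the compact convex set of partitions $p=(0=p_0\le p_1\le\dots\le p_k=1)$, with empty cells allowed. Put $\ell_i=p_i-p_{i-1}$ and $q_i(u)=\partial_1C(u,p_i)-\partial_1C(u,p_{i-1})$. Let $V_p$ be the index of the cell containing $V$, and define

$$H(p)=-\sum_i\ell_i\log\ell_i,\qquad J_C(p)=MI(U;V_p)=\sum_i\int_0^1q_i\log\frac{q_i}{\ell_i}\,du.\tag{7}$$

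Then $0\le J_C(p)\le H(p)\le\log k$. We have $J_C(p)=H(p)+\sum_i\int q_i\log q_i$, the function $x\log x$ is uniformly continuous on $I$, and $\|\partial_1C(\cdot,v)-\partial_1C(\cdot,v')\|_1=|v-v'|$. So $J_C$ is continuous on $\mathcal P_k$. In the same way, Proposition 3.1(iv) shows that $J_{C_n}\to J_C$ uniformly on $\mathcal P_k$ when $C_n\to C$ in $D_1$.

DEFINITION 4.1 Fix positive weights $c_2,c_3,\dots$ with sum one. Define

$$B_k(C)=\max_{p\in\mathcal P_k}\Big(J_C(p)-\frac{H(p)}k\Big),\qquad \kappa(C)=\sum_{k\ge2}c_k\,\frac{B_k(C)}{(1-1/k)\log k}.\tag{8}$$

Summing normalized maxima of mutual information over grids is the idea of the total information coefficient of Reshef et al. (2016). Here only the response is discretized. The entropy penalty is that of the deterministic information bottleneck of Strouse and Schwab (2017). We use it to force the equality condition in r).

PROPOSITION 4.2 $\kappa$ satisfies a″)–f″), f‴) and h).

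PROOF: The partition with one nonempty cell gives $B_k\ge0$. Also

$$J_C(p)-H(p)/k\le(1-1/k)H(p)\le(1-1/k)\log k,$$

with equality throughout exactly when the cells have equal length and $V_p$ is a function of $U$. Thus $0\le\kappa\le1$, and $\kappa=1$ exactly when $\lceil kV\rceil$ is a function of $U$ for every $k$. This is e″).

Clearly $\kappa(\Pi)=0$. If $C\ne\Pi$, then $a=MI(U;1_{\{V\le v\}})>0$ for some $v$, and $B_k(C)\ge a-(\log2)/k>0$ for large $k$. This is d″).

The quantity $J_C(p)$ depends on $X$ only through the $\sigma$-algebra it generates. A strictly increasing transformation of $Y$ does not change $C$. A strictly decreasing one replaces $C$ by $C*W$, which only reflects the partitions. This gives f‴). Each $B_k$ is continuous and the series converges uniformly, which gives h). □

Both equality conditions rest on the fact that a nearly optimal partition gains little from an extra cut, wherever the cut is placed. Write $p\vee v\in\mathcal P_{k+1}$ for $p$ with the cut $v$ added.

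PROPOSITION 4.3 Let $p\in\mathcal P_k$ and $\delta=B_k(C)-J_C(p)+H(p)/k$. For every $v\in I$,

$$J_C(p\vee v)-J_C(p)\le\delta+\frac{3\log2}{k}.\tag{9}$$

PROOF: The partition $p\vee v$ has $k$ pairs of adjacent cells, whose lengths add up to at most 2. Merge a pair of total length at most $2/k$ to obtain $p'\in\mathcal P_k$. The loss of mutual information is at most the conditional entropy of $V_{p\vee v}$ given $V_{p'}$, hence at most $(2/k)\log2$. Moreover $H(p')\le H(p\vee v)\le H(p)+\log2$. Therefore

$$J_C(p\vee v)\le B_k(C)+\frac{H(p')}k+\frac{2\log2}k\le J_C(p)+\delta+\frac{3\log2}k.\qquad\square$$

PROPOSITION 4.4 $\kappa$ satisfies p).

PROOF: Let $U',U,V$ be a Markov chain whose consecutive pairs have distributions $A$ and $C$. By the chain rule,

$$J_C(p)-J_{A*C}(p)=MI(U;V_p\mid U')\ge0$$

for every $p$. So $\Delta_k=B_k(C)-B_k(A*C)\ge0$, which proves the inequality. If $A^T*A*C=C$, applying it once more with the channel $A^T$ gives equality.

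Now let $p$ attain $B_k(A*C)$. For the copula $C$ this partition has $\delta=\Delta_k+J_{A*C}(p)-J_C(p)$. Since $J_{A*C}(p)\le J_{A*C}(p\vee v)$, Equation (9) yields

$$MI(U;V_{p\vee v}\mid U')=J_C(p\vee v)-J_{A*C}(p\vee v)\le\Delta_k+\frac{3\log2}k.$$

The indicator of $\{V\le v\}$ is a function of $V_{p\vee v}$. Put $g=T_C1_{[0,v]}$. By (6),

$$2\big(\|g\|^2-\|T_Ag\|^2\big)=2E\big(g(U)-E[g(U)\mid U']\big)^2\le\Delta_k+\frac{3\log2}k.\tag{10}$$

If $\kappa(A*C)=\kappa(C)$, every $\Delta_k$ is zero, and letting $k\to\infty$ gives $\|T_Ag\|=\|g\|$. As $T_A$ is a contraction, $T_A^*T_Ag=g$. This holds for all $v$, so $A^T*A*C=C$. □

PROPOSITION 4.5 $\kappa$ satisfies r).

PROOF: If $S$ is stochastically decreasing, then $S*W$ is stochastically increasing and $\kappa(C*S)=\kappa(C*S*W)$. So assume that $S$ is stochastically increasing.

Let $p$ attain $B_k(C*S)$, and put $P(e)=(\theta_{p_0}(e),\dots,\theta_{p_k}(e))\in\mathcal P_k$. By (3), the pair $(q_i(u),\ell_i)$ for $C*S$ and $p$ is the average over $e$ of the corresponding pairs for $C$ and $P(e)$. The function $q\log(q/\ell)$ is jointly convex, and $H$ is strictly concave on $\mathcal P_k$. Jensen's inequality gives

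$$J_{C*S}(p)\le\int_0^1J_C(P(e))\,de,\qquad H(p)\ge\int_0^1H(P(e))\,de,$$

and the second inequality is strict unless $P(e)=p$ for almost all $e$. Hence

$$B_k(C*S)\le\int_0^1\Big(J_C(P(e))-\frac{H(P(e))}k\Big)de\le B_k(C).\tag{11}$$

This proves the inequality in r), and equality is obvious if $C*S=C$.

Suppose $\kappa(C*S)=\kappa(C)$, and fix $k$. Equality holds in (11), so $P(e)=p$ almost everywhere. By (3), $C$ and $C*S$ then have the same functions $q_i$ on $p$. In particular $p$ attains the maximum for both copulas.

Let $D$ be either of them, and let $(U,V)$ have distribution $D$. Equation (9) with $\delta=0$ says that $MI(U;1_{\{V\le v\}}\mid V_p)\le3(\log2)/k$. For $v\in(p_{i-1},p_i]$ put

$$F(u,v)=\sum_{j<i}q_j(u)+\frac{v-p_{i-1}}{\ell_i}\,q_i(u),$$

which is the same for both choices of $D$. The two conditional probabilities below can differ only on $\{V_p=i\}$, an event of conditional probability $q_i(U)$. Using this and then (6),

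$$\|\partial_1D(\cdot,v)-F(\cdot,v)\|_1=E\big|P(V\le v\mid U,V_p)-P(V\le v\mid V_p)\big|\le\sqrt{\frac{3\log2}{2k}}.\tag{12}$$

So $D_1(C,C*S)\le2\sqrt{3(\log2)/(2k)}$ for every $k$, and $C*S=C$. □

PROPOSITION 4.6 There is an increasing homeomorphism $\chi$ of $I$ such that $R=\chi\circ\kappa$ satisfies all of a″)–f″), f‴), g), h), p) and r). In particular, for all copulas $A,C$ and every stochastically increasing $S$,

$$R(A*C*S)\le R(C),\tag{13}$$

with equality if and only if $A^T*A*C=C$ and $C*S=C$.

PROOF: The normal copulas $\Gamma_\rho$ depend continuously on $\rho$ in $D_1$. They are symmetric and satisfy $\Gamma_0=\Pi$, $\Gamma_1=M$ and $\Gamma_a*\Gamma_b=\Gamma_{ab}$. For $0\le a<b\le1$ take $A=\Gamma_{a/b}$. Then $A*\Gamma_b=\Gamma_a$, while $A^T*A*\Gamma_b=\Gamma_{a^2/b}\ne\Gamma_b$. So p) gives $\kappa(\Gamma_a)<\kappa(\Gamma_b)$. With $A=W$ it also gives $\kappa(\Gamma_{-\rho})=\kappa(\Gamma_\rho)$.

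Let $\chi$ be the inverse of $\rho\mapsto\kappa(\Gamma_\rho)$ on $I$. Then g) holds and the other conditions are preserved. Finally $R(A*C*S)\le R(C*S)\le R(C)$, and equality in both steps is equivalent to the two stated identities. □

## 5. Channels allowed on the response

We now replace the monotone channels by an arbitrary set $\mathcal S\subset\mathbb C$. Let $\mathcal K$ be the $D_1$-closure of the set consisting of $M$ and all finite $*$ products of elements of $\mathcal S$. It is a monoid, by Proposition 3.1(iv).

PROPOSITION 5.1 The following are equivalent.

(i) $\mathcal K$ is compact in $D_1$.

(ii) Some $D_1$-continuous $R:\mathbb C\to[0,\infty)$ vanishes exactly at $\Pi$ and satisfies $R(C*S)\le R(C)$ for all $C\in\mathbb C$ and $S\in\mathcal S$.

(iii) Some measure $R$ satisfies a″)–f″), g), h), p), and $R(C*S)\le R(C)$ for all $C\in\mathbb C$ and $S\in\mathcal K$, with equality if and only if $C*S*S'=C$ for some $S'\in\mathcal K$.

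In (iii), equality occurs only where the inequalities themselves force it, namely where the processing can be undone. The proof uses a separation argument as in Blackwell (1953) and a splitting of the kind introduced by Jacobs and by de Leeuw and Glicksberg (1961).

PROOF: Clearly (iii) implies (ii).

*(ii) implies (i).* By iteration and continuity, the inequality holds for all $S\in\mathcal K$. Every sequence in $\mathcal K$ has a subsequence $S_n$ converging uniformly to a copula $S$. As $\mathcal K$ is closed, it is enough to show that $S_n\to S$ in $D_1$.

If this fails, there are a $v$ and a further subsequence along which $g_n=(T_{S_n}-T_S)1_{[0,v]}$ satisfies $\|g_n\|^2\to\delta>0$. We have $|g_n|\le1$, $\int g_n=0$ and $g_n\to0$ weakly. So the functions $G_n(w)=\int_0^wg_n$ tend to zero uniformly, and $C_{G_n}\to\Pi$ in $D_1$. By the Arzelà–Ascoli theorem we may assume that $\Lambda_{S_n}G_n$ converges uniformly to some $G$. Then

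$$G(v)=\lim\langle g_n,T_{S_n}1_{[0,v]}\rangle=\lim\big(\|g_n\|^2+\langle g_n,T_S1_{[0,v]}\rangle\big)=\delta,$$

so $C_G\ne\Pi$. But (4) and (5) give $R(C_G)=\lim R(C_{G_n}*S_n)\le\lim R(C_{G_n})=0$, a contradiction.

*(i) implies (iii).* Let $\mathcal H$ be the subspace of $L^2(I)$ of functions with mean zero. For a finite tuple $\mathbf f=(f_j)$ in $\mathcal H$ put

$$N_{\mathbf f}(C)=\max_{K\in\mathcal K}\sum_j\|T_{C*K}f_j\|^2,\qquad R(C)=\sum_{n\ge1}2^{-n}\frac{N_{\mathbf f^n}(C)}{N_{\mathbf f^n}(M)},\tag{14}$$

where $\mathbf f^1,\mathbf f^2,\dots$ lists the nonempty finite tuples from a countable dense subset of $\mathcal H\setminus\{0\}$. By compactness, $N_{\mathbf f}(C)$ is continuous in $\mathbf f$ and $C$. Moreover

$$\sum_j\|T_Cf_j\|^2\le N_{\mathbf f}(C)\le\sum_j\|f_j\|^2=N_{\mathbf f}(M),\qquad N_{\mathbf f}(\Pi)=0.$$

This gives c″), d″) and h). For $A\in\mathbb C$ and $S\in\mathcal K$ we have $N_{\mathbf f}(A*C*S)\le N_{\mathbf f}(C)$, because $T_A$ is a contraction and $S*\mathcal K\subset\mathcal K$. Hence $R(A*C*S)\le R(C)$. We claim that

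$$R(A*C*S)=R(C)\ \Longrightarrow\ A^T*A*C=C\ \text{ and }\ C*S*S'=C\text{ for some }S'\in\mathcal K.\tag{15}$$

*Step 1.* Assume equality, and write $L_K=T_{S*K}$. By density, $N_{\mathbf f}(A*C*S)=N_{\mathbf f}(C)\ge\sum_j\|T_Cf_j\|^2$ for every tuple. Thus no finite sum of the continuous functions

$$d_f(K)=\|T_AT_CL_Kf\|^2-\|T_Cf\|^2,\qquad f\in\mathcal H,$$

is strictly negative on all of $\mathcal K$. These sums form a convex cone, since $d_{tf}=t^2d_f$. Separate it from the open cone of strictly negative continuous functions. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ on $\mathcal K$ with $\int d_f\,d\mu\ge0$ for all $f\in\mathcal H$. Therefore

$$\|T_Cf\|^2\le\int\|T_AT_CL_Kf\|^2d\mu(K)\le\int\|T_CL_Kf\|^2d\mu(K).\tag{16}$$

*Step 2.* Call a finite-dimensional subspace $F\subset\mathcal H$ stable if every $L_K$ with $K\in\operatorname{supp}\mu$ maps $F$ isometrically onto itself. Then $L_K^*L_K$ is the identity on $F$, so $L_K^*F=F$ too. Let $\mathcal H_1$ be the closed span of the stable subspaces, and $\mathcal H_2$ its orthogonal complement in $\mathcal H$. Both are invariant under these $L_K$. We show that $T_C$ vanishes on $\mathcal H_2$.

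The map $\Phi(Q)=\int L_KQL_K^*\,d\mu(K)$ is a contraction on the Hilbert space of self-adjoint Hilbert–Schmidt operators on $\mathcal H$. Fix $f\in\mathcal H_2$. By von Neumann's mean ergodic theorem, $Q_n=\frac1n\sum_{j=1}^n\Phi^j(f\otimes f)$ converges to a fixed point $Q$ of $\Phi$. The ranges of the $Q_n$, and so the range of $Q$, lie in $\mathcal H_2$.

Now $Q$ is an average of the operators $L_KQL_K^*$, whose norms are at most $\|Q\|_{HS}$. By strict convexity of the norm and continuity in $K$, we get $LQL^*=Q$ for every $L=L_K$ with $K\in\operatorname{supp}\mu$. From

$$\|Q\|_{HS}=\|LQL^*\|_{HS}\le\|LQ\|_{HS}\le\|Q\|_{HS}$$

it follows that $L^*LQ=Q$. Hence $QL^*=L^*LQL^*=L^*Q$, and so $LQ=QL$. Each eigenspace of $Q$ with nonzero eigenvalue is therefore stable. The range of $Q$ thus lies in $\mathcal H_1$ as well, and $Q=0$.

Let $\nu_n$ be the law of $L_{K_j}\cdots L_{K_1}f$, where the $K_i$ have law $\mu$, the index $j$ is uniform on $\{1,\dots,n\}$, and all are independent. Then $Q_n=\int x\otimes x\,d\nu_n(x)$, and iterating (16) gives

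$$\|T_Cf\|^2\le\int\|T_Cx\|^2\,d\nu_n(x).$$

All $\nu_n$ are carried by the compact set $\{T_Kf:K\in\mathcal K\}$, so they have a weak limit point $\nu$. It satisfies $\int x\otimes x\,d\nu=0$, so it is the point mass at zero. Hence $T_Cf=0$.

*Step 3.* Let $(e_j)$ be an orthonormal basis of a stable subspace. Then $(L_Ke_j)$ is also one, for $K\in\operatorname{supp}\mu$. Summing the first inequality of (16) over the basis gives $\sum_j\|T_Ce_j\|^2\le\sum_j\|T_AT_Ce_j\|^2$. As $T_A$ is a contraction, $T_A^*T_AT_Ce_j=T_Ce_j$ for each $j$. So $T_A^*T_AT_C=T_C$ on $\mathcal H_1$. The same holds on $\mathcal H_2$ by Step 2, and on constants. Thus $A^T*A*C=C$.

*Step 4.* Fix $K\in\operatorname{supp}\mu$ and $L=L_K$. By separability, $\mathcal H_1$ is the closed span of countably many stable subspaces $F_m$. The restrictions of $L$ to them form an element of the compact metrizable group $\prod_mO(F_m)$. Hence there are integers $n_j\ge1$ with $L^{n_j}\to\mathrm{id}$ strongly on $\mathcal H_1$. Since $L$ preserves $\mathcal H_2$, where $T_C$ vanishes, $T_CL^{n_j}\to T_C$ strongly on $L^2(I)$. Write $L^{n_j}=T_{S*K_j}$ with $K_j\in\mathcal K$. Any limit point $S'$ of $(K_j)$ satisfies $C*S*S'=C$. This proves (15).

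Taking $S=M$ or $A=M$ in (15) shows that the two equality conditions in (iii) are necessary. They are sufficient by a second application of the inequality. Condition p) applied to $C=C*M$ shows that $R(C)=1$ exactly when $C^T*C=M$, which is e″). Condition f″) follows as in Li (2015): for a Borel bijection $b$, both $X,b(X),Y$ and $b(X),X,Y$ are Markov chains. The rescaling in the proof of Proposition 4.6 then gives g). □

The stochastically monotone copulas satisfy (ii) by Section 4; see Siburg and Strothmann (2021) for their behaviour under the $*$ product. Any finite set of channels with maximal correlation $\|T_S|_{\mathcal H}\|<1$ satisfies (i), monotone or not, because long products converge to $\Pi$.

The set of all channels with maximal correlation at most $\frac12$ does not satisfy (i). Indeed, let $M_n$ be invertible copulas converging uniformly to $\Pi$ (Kimeldorf and Sampson, 1978). The channels $\frac12(M_n+\Pi)$ converge uniformly to $\Pi$ but stay at $D_1$-distance $\frac16$ from it.

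## 6. Example

Let $G(v)=\big(\frac18-|v-\frac12|\big)_+$, and let $(X,V)$ have distribution $C_G$. Put $Y=2V$ if $V\le\frac12$ and $Y=2V+3$ otherwise. Then $Y$ is uniform on $[0,1]\cup[4,5]$, and $(X,Y)$ has copula $C_G$. Let $Z=Y+\varepsilon$, where $\varepsilon$ is uniform on $[0,2]$ and independent of $(X,Y)$.

By (5), $(X,Z)$ has copula $C_{\tilde G}$ for a 1-Lipschitz function $\tilde G$. Conditioning on $\varepsilon$ gives

$$\tilde G(F_Z(z))=E\,G(F_Y(z-\varepsilon))\ge0.$$

At $z=3$ this reads $\tilde G(\frac12)=\frac18$, so $\tilde G\ge G$ by the Lipschitz property. For $1\le z\le2$, integration gives

$$F_Z(z)=\frac18+\frac{z-1}4,\qquad \tilde G(F_Z(z))=\frac1{128}+\frac{z-1}{16}.$$

Thus $\tilde G\ge\frac1{128}$ on $[\frac18,\frac38]$. Put $G_1(v)=\big(\frac1{128}-|v-\frac14|\big)_+$. Then $G$ and $G_1$ have disjoint supports, and

$$G+G_1\le\tilde G.\tag{17}$$

PROPOSITION 6.1 For these variables, $R(X,Y+\varepsilon)>R(X,Y)$ in each of the following cases.

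(i) $R$ satisfies d″) and is a strictly increasing function of a finite functional of the form (1).

(ii) $R$ satisfies p) and is nondecreasing in the conditional convex order.

PROOF: (i) Put $\psi_v(x)=\frac12[\varphi(v,v+x)+\varphi(v,v-x)]-\varphi(v,v)$ for $0\le x\le\min(v,1-v)$. It vanishes at zero and is nondecreasing by convexity. By (4), $\tau(C_G)-\tau(\Pi)=\int\psi_v(G(v))\,dv$, and likewise for $G_1$ and $\tilde G$. Equation (17) and the disjoint supports give $\psi_v(\tilde G(v))\ge\psi_v(G(v))+\psi_v(G_1(v))$. Hence

$$\tau(C_{\tilde G})-\tau(C_G)\ge\tau(C_{G_1})-\tau(\Pi).$$

The right side is nonnegative, and it is nonzero by d″).

(ii) Let $\sigma_1$ take the values $1,-1,1,-1$ on the four quarters of $I$. Define a copula $C'$ by

$$\partial_1C'(u,v)=v+\sigma(u)G(v)+\sigma_1(u)G_1(v).$$

Its density is nonnegative because the supports are disjoint. Let $A$ be the copula whose operator averages over each half of $I$. Then $A*C'=A^T*A*C'=C_G\ne C'$, so $R(C_G)<R(C')$ by p).

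For each $v$, the variable $\partial_1C'(U,v)-v$ takes the values $\pm(G+G_1)(v)$ with equal probability. By (17), $C'\preccurlyeq C_{\tilde G}$. Therefore $R(C')\le R(C_{\tilde G})$. □

Case (i) covers the distance-like and entropy-like measures of Li (2015), and so Trutschnig's measure and $\xi$. Also, $0\le\tilde G\le\frac18$, so the mean Kolmogorov distance equals $\frac18$ at each of $C'$, $C_G$ and $C_{\tilde G}$. This confirms that it violates both equality conditions.

Case (ii) says that three properties are incompatible: monotonicity in $\preccurlyeq$, condition p), and the inequality in r). Any two of them can be combined with Li's axioms. The coefficient $\xi$ has the first two, and $\kappa$ has the last two.

For the first and third, take $6\int_0^1\hat s_C(v)\,dv$, where $\hat s_C$ is the least concave majorant of $s_C(v)=\operatorname{Var}\partial_1C(U,v)$. For stochastically increasing $S$, Equation (3) and Jensen's inequality give $s_{C*S}(w)\le\int s_C(\theta_w(e))\,de\le\hat s_C(w)$, and the decreasing case follows by reflection. Condition e″) holds because the upper bound $v(1-v)$ of $s_C$ is strictly concave, while $\hat s_C$ is affine wherever it exceeds $s_C$.

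## 7. Conclusion

Li's axioms are compatible with a DPI in both variables, for arbitrary channels on the predictor and monotone channels on the response. The measure can be chosen to decrease strictly whenever the processing cannot be undone, and to agree with $|\rho|$ for normal pairs. For continuous measures, compactness of the generated monoid is the exact condition on the response channels. The price is that one must leave both the class (1) and the conditional convex order.

Since $\kappa$ is continuous in $D_1$, it is consistently estimated by inserting any $D_1$-consistent copula estimator, such as that of Junker, Griessenberger and Trutschnig (2021). We have not studied rates of convergence, nor whether $\kappa$ is noise-monotone in the sense of Ansari and Fuchs (2025) for every error distribution.

## Appendix  Best constants for distance-like measures

For $1\le\alpha<\infty$, Li's distance-like measure $\tau_\alpha(C)$ is the $L^\alpha(I^2)$ norm of $G_C(u,v)=\partial_1C(u,v)-v$. Put

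$$a_\alpha(A)=\sup_f\frac{\|T_Af\|_\alpha}{\|f\|_\alpha}\le1,\qquad b_\alpha(S)=\sup_G\frac{\|\Lambda_SG\|_\alpha}{\|G\|_\alpha}\le\infty.\tag{A1}$$

Here $f$ runs over nonzero bounded functions with mean zero, and $G$ over nonzero Lipschitz functions vanishing at 0 and 1. The first quantity is a standard contraction coefficient, and $a_2$ is the maximal correlation (Rényi, 1959).

PROPOSITION A.1 For all copulas $A\ne\Pi$ and $S$,

$$\sup_{C\ne\Pi}\frac{\tau_\alpha(A*C*S)}{\tau_\alpha(C)}=a_\alpha(A)\,b_\alpha(S).\tag{A2}$$

PROOF: For small $t>0$, the function $1+tf(u)G'(v)$ is the density of a copula $C$. It has $G_C(u,v)=tf(u)G(v)$ and $G_{A*C*S}(u,v)=t\,T_Af(u)\,\Lambda_SG(v)$. This gives the lower bound.

For the upper bound, $G_{A*D}(\cdot,v)=T_AG_D(\cdot,v)$ gives $\tau_\alpha(A*D)\le a_\alpha(A)\tau_\alpha(D)$ for every $D$. Assume $b_\alpha(S)<\infty$. If $C$ has a bounded density, then $G_{C*S}(u,\cdot)=\Lambda_SG_C(u,\cdot)$, so $\tau_\alpha(C*S)\le b_\alpha(S)\tau_\alpha(C)$. In general, let $E_n$ be the copula whose operator averages over $n$ equal intervals. Then $C*E_n$ has density at most $n$ and converges to $C$ in $D_1$, so the inequality passes to the limit. □

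Thus $\tau_\alpha$ satisfies the response DPI for $S$ exactly when $b_\alpha(S)\le1$. For the stochastically increasing channel $E_2$, the function $\Lambda_{E_2}G$ is the linear interpolant of $G$ at $0,\frac12,1$. Narrow tents at $\frac12$ show that $b_\alpha(E_2)=\infty$. So this single monotone channel can multiply $\tau_\alpha$, and hence $\xi=6\tau_2^2$, by an arbitrarily large factor.
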